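# The Price of Dominant Strategies in Combinatorial Auctions with Independent Bids: A Tight Doubly Logarithmic Bound via Artificial Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

An auction in which truthful bidding is a dominant strategy spares bidders from reasoning about their rivals, but it can earn less than the optimal Bayesian auction. We determine how much less, in the worst case, when the values of the $B$ bids are independent and bounded. Each bidder may own many bids and values the accepted ones additively, and the feasible sets of bids form an arbitrary downward-closed family. This covers XOR bids on arbitrary bundles.

First, we prove that some randomized auction earns an $\Omega(1/\log\log B)$ fraction of the optimal Bayesian revenue while being dominant-strategy incentive compatible and ex-post individually rational, both in expectation over its own coins. No regularity assumption is needed. The auction is one of three variants of VCG, and the analysis adds *artificial competitors* until the real bidders barely influence one another. We then show that the bound is tight. There are XOR auctions in which VCG with up-front entry fees extracts almost all of the efficient welfare, while dominant-strategy auctions extract only an $O(1/\log\log B)$ fraction. Our guarantee is an existence result for a known prior, and we make no computational claim.

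## 1 Introduction

Complementarities make it difficult to raise revenue in combinatorial auctions. The Vickrey-Clarke-Groves (VCG) auction is efficient and truthful under any feasibility constraint, but its winners can free-ride on one another and pay almost nothing. Balcan, Prasad, and Sandholm (2025) counter this with artificial competitors, and study revenue optimality among *efficient* auctions. They observe that exact optimality without the efficiency constraint would require solving multi-item auction design in general. That leaves open how well auctions of this kind can *approximate* the unconstrained optimum.

The question we address is: *under arbitrary combinatorial constraints, what fraction of the optimal Bayesian revenue can be earned in dominant strategies?* If values are independent and each bidder owns one bid, the answer is all of it (Myerson 1981). When bidders own several bids, the standard constant-factor guarantees rely on structure, such as a matroid constraint or the absence of complements. Without such structure the standard tool is a random reserve price, which loses a logarithmic factor. We show that for independent values the correct factor is doubly logarithmic.

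### Summary of Contributions and Related Work

**Approximately optimal dominant-strategy auctions** For every downward-closed constraint and all independent bounded value distributions, a randomized dominant-strategy auction earns an $\Omega(1/\log\log B)$ fraction of the optimal Bayesian revenue (Theorem 3.1).

**Artificial competition as a bridge** We thicken the market with up to $K$ sampled competitors per bid, where $K$ is polylogarithmic in $B$. The welfare lost per copy of the market is at most $O(\log K)$ times the dominant-strategy revenue. In the thickened market the real bids reveal so little about the outcome that interim allocation probabilities can almost be delivered ex post. The main obstacle is that VCG also pursues value that no auction can extract. We cancel that value with an optimal transport argument (Proposition 3.6).

**A matching lower bound** The factor $\log\log B$ cannot be improved, even for XOR bids with regular distributions (Theorem 4.1). In terms of the number $m$ of items, the same instances give a gap of $\Omega(\sqrt{\log m})$. Randomization is essential, since deterministic auctions can lose a factor $\Omega(\log B)$ (Example 4.2).

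**Related work** With independent items, constant-factor dominant-strategy auctions are known for unit-demand bidders under matroid-type constraints (Chawla et al. 2010; Chawla, Malec, and Sivan 2015), additive bidders (Yao 2015), and XOS bidders (Cai and Zhao 2017). For subadditive bidders, Dütting, Kesselheim, and Lucier (2020) obtain a factor $O(\log\log m)$, and Cai, Chen, and Wu (2023) obtain a constant with non-truthful auctions. These results do not allow arbitrary constraints across bidders. Alaei et al. (2013) allow general constraints on *who* is served, but not on which option each bidder receives. Eden et al. (2017) allow complements for a single buyer. Logarithmic guarantees from random prices appear in Likhodedov and Sandholm (2005) and Balcan, Blum, and Mansour (2008). Yao (2017) and Yin (2026) prove strict gaps between Bayesian and dominant-strategy revenue for additive bidders, where the ratio is bounded.

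We borrow several ideas. The split into favorite and non-favorite bids is from Cai, Devanur, and Weinberg (2016). Daskalakis et al. (2020) choose favorites using interim quantities and study up-front entry fees. Distribution-preserving matchings appear in Hartline, Kleinberg, and Malekian (2011), and price discounts that absorb errors appear in Balcan et al. (2005). Our third auction adapts the partial allocation mechanism of Cole, Gkatzelis, and Goel (2013), and we analyze it through liquid welfare (Dobzinski and Paes Leme 2014).

## 2 Problem Formulation, Boosted VCG Auctions, and Basic Bounds

There are $n$ bidders and a set $E$ of $B\ge4$ bids, partitioned by owner into $E_1,\dots,E_n$. Bid $e$ has a private value $v_e\ge0$. The values are mutually independent and bounded, and their distributions are known. Write $v(S)=\sum_{e\in S}v_e$.

The feasible sets form a family $\Gamma\subseteq2^E$ that is closed under subsets and, without loss of generality, contains all singletons. Bidder $i$ is risk neutral and quasilinear, and values $S$ at $v(S\cap E_i)$. Let $w(\boldsymbol v)=\max_{S\in\Gamma}v(S)$, and let $\Delta$ be the convex hull of the indicator vectors of $\Gamma$.

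In a combinatorial auction, a bid is a bidder-bundle pair and $\Gamma$ requires disjoint bundles. The XOR language also allows at most one accepted bid per bidder. As in Balcan, Prasad, and Sandholm (2025), bidders receive only bundles they bid on.

**Auction design desiderata** An auction is *incentive compatible (IC)* if truthful bidding maximizes each bidder's utility for every report of the others. It is *individually rational (IR)* if that utility is always nonnegative. Utilities are expectations over the auction's coins. The Bayesian versions, B-IC and B-IR, also average over the other bidders' values. Let $R$ be the supremum revenue of IC and IR auctions, and let $\mathsf{OPT}$ be that of B-IC and B-IR auctions. We exclude the trivial case $R=0$, in which all values vanish. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$.

**Boosted VCG auctions** Given a cost $c:\Gamma\to\mathbb R\cup\{\infty\}$ that is not identically infinite, let
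$$w_c(\boldsymbol v)=\max_{S\in\Gamma}\,\big(v(S)-c(S)\big).$$
The *boosted VCG auction*, an affine maximizer, selects a maximizer $S^*$ and charges $p_i=v(S^*\cap E_i)-U_i$, where $U_i=w_c(\boldsymbol v)-w_c(0,\boldsymbol v_{-i})$. It is IC and IR under any tie-breaking, and $p_i\ge0$. An additive cost is a system of *reserves*, and each winner then pays at least her reserves.

**Entry fees** Any IC and IR auction can be given a nonnegative *entry fee* that depends on $\boldsymbol v_{-i}$. Bidder $i$ pays it if her reported utility covers it, and otherwise receives and pays nothing. This preserves IC and IR. VCG with entry fees is the $\boldsymbol f$-VCG auction of Balcan, Prasad, and Sandholm (2025) for bidders who reject overcharges.

**Truncation** Throughout, set
$$\ell=\max\{8,\lceil\log_2B\rceil\},\qquad \tau=2\ell R,\qquad W=5\ell R,\qquad v_e^\circ=v_e\mathbf 1[v_e\le\tau].$$
We often use $B\tau4^{-\ell}\le R$. Call an auction *universal* if it is IC and IR on all of $\mathbb R^E_{\ge0}$ and its payments are nonnegative. All auctions constructed in Section 3 are universal.

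**Lemma 2.1.** *Let $h_e=\sup_{z>\tau}z\Pr[v_e\ge z]$.*

1. *For all $z\ge0$, $z\Pr[\max_ev_e\ge z]\le R$. Moreover, $\sum_e\Pr[v_e>\tau]\le1/\ell$ and $\sum_eh_e\le2R$.*
2. *Every universal auction earns at most $2R$ on $\boldsymbol v^\circ$.*
3. $\mathbb E\,w(\boldsymbol v^\circ)\le W$.

## 3 Approximately Revenue-Optimal Dominant-Strategy Auctions

**Theorem 3.1.** *For every downward-closed $\Gamma$ and all independent bounded values,*
$$\mathsf{OPT}\lesssim R\log\log B.$$

The proof uses $R$ only to bound the revenue of the three formats below, possibly with some bids ignored at random. One of these formats therefore achieves the guarantee. Full proofs are in App. A.

### Auction 1: Boosted VCG with Sampled Competitors

For $\lambda>0$, draw independently for each bid a Poisson($\lambda$) number of independent copies of $v_e^\circ$. Let $u_e^\lambda$ be their maximum, or zero if there are none. The auctioneer can simulate this market by letting the real bid play one copy and sampling the rest.

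**Lemma 3.2.** *For every cost $c$ and all $0<\lambda\le\lambda'$,*
$$\mathbb E\,w_c(\boldsymbol u^{\lambda}/\lambda)-\mathbb E\,w_c(\boldsymbol u^{\lambda'}/\lambda')\lesssim\Big(\frac1\lambda+\ln\frac{\lambda'}\lambda\Big)R.$$
*In particular, $\mathbb E\,w(\boldsymbol u^{8/\ell})\lesssim R$.*

*Proof sketch.* The rate of decrease in $\lambda$ is controlled by the winners' critical bids. Real bids account for at least a $1/(\lambda+2)$ share of these. VCG payments and entry fees collect a constant fraction of that share. $\square$

### Auction 2: VCG over Priced Lotteries

In a thick market the real bids form a small random sample. Such a sample hardly changes any bid's probability of winning.

**Lemma 3.3.** *Let $\boldsymbol u$ have independent coordinates, let $S\in\Gamma$ be jointly distributed with $\boldsymbol u$, and let $y_e(z)=\Pr[e\in S\mid u_e=z]$. Let $J$ contain each bid independently with probability $\delta$, independently of $(\boldsymbol u,S)$. Define $\boldsymbol x^J\in\Delta$ by $x^J_e=\Pr[e\in S\mid J,\boldsymbol u_J]$. Then*
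$$\mathbb E\big[(y_e(u_e)-x_e^J)_+\,\big|\,u_e,\ e\in J\big]\le\sqrt{\delta\ell}\;y_e(u_e)+4^{-\ell}.$$

The auctioneer can therefore attach a price $c_e(x)$ to each winning probability $x$, and run VCG over $\Delta$ with these prices as reserves. We next describe the values that this auction extracts.

**Definition 3.4.** Let $a_s=\tau2^{-s}$ for $s=0,1,\dots$. *Level $s$* is the interval $(a_s/2,a_s]$. Its *weight* for bid $e$ is $\omega_{e,s}=a_s\Pr[v_e\in(a_s/2,a_s]]$, and levels of weight zero are ignored. Two levels of $e$ are in the same *class* if $\lfloor\log_2\omega_{e,s}\rfloor$ agrees. A family $A=(A_e)$ of unions of levels is *$k$-sparse* if each $A_e$ contains at most $k$ levels from each class. The profile $\boldsymbol u|_A$ replaces each $u_e\notin A_e$ by zero.

**Lemma 3.5.** *Let $A$ be $k$-sparse and let $K\ge\ell^3$ be an integer. Let $S$ be a maximizer for $w_c(\boldsymbol u^K/K)$, with arbitrary random tie-breaking. Then*
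$$\frac1K\,\mathbb E\sum_{e\in S}u_e^K\mathbf 1[u_e^K\in A_e]\lesssim kR.$$

We would like to transfer this bound from the thick market to the original one. Lemma 3.2 cannot be applied to $\boldsymbol v^\circ|_A$, since a truthful auction cannot simply disregard values outside $A$. The next result gets around this.

**Proposition 3.6.** *If $A$ is $k$-sparse, then $\mathbb E\,w(\boldsymbol v^\circ|_A)\lesssim(k+\log\ell)R$.*

*Proof sketch.* Fix the distribution of an allocation that collects much value in $A$. Choose $c$ so that VCG in the thick market has this same outcome distribution. We construct a coupling of that distribution with the thin market that collects the value in $A$ *and* nearly all of the thick market's per-copy value outside $A$. The latter cancels in Lemma 3.2. The coupling exists because the few very valuable winners carry little entropy relative to the many less valuable ones. $\square$

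### Auction 3: Logarithmic VCG with an Entry Fee

Given parameters $\beta_i>0$, select $\boldsymbol x\in\Delta$ to maximize $\sum_i\beta_i\ln(\beta_i+\boldsymbol v_i\cdot\boldsymbol x_i)$. Let $\beta_i\pi_i$ be the amount by which the other bidders' terms fall short of their maximum total over $\Delta$. Bidder $i$ keeps her allocation with probability $\exp(-\pi_i)$ and pays $\beta_i(1-\exp(-\pi_i))$.

**Lemma 3.7.** *This auction is universal. Furthermore, if $\beta_i\ge0$ and $\sum_i\beta_i\le\ell^2W$, then*
$$\mathbb E\max_{\boldsymbol x\in\Delta}\sum_i\min\{\beta_i,\boldsymbol v_i^\circ\cdot\boldsymbol x_i\}\lesssim R\log\ell.$$

*Proof sketch of Theorem 3.1.* Call a bid heavy if its contribution to its owner's interim value is unusually large. The payments attributable to each bidder's highest heavy bid are bounded by the welfare of a sparse family. Additional heavy bids are rare, so Lemma 3.2 covers them. Among the light values, the top $O(\log\ell)$ levels of each class again form a sparse family. Each remaining level can be traded for a rarer and higher level of similar weight. After this trade, Lemma 3.3 makes the interim allocation nearly feasible ex post, and Lemma 3.7 extracts its value. $\square$

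## 4 A Matching Lower Bound

In the spirit of the Bayesian VCG auction of Krishna and Perry (1998), suppose a bidder must decide on her entry fee before seeing the other bids. We run VCG on all reports. Bidder $i$ receives her outcome and pays the fee if her reported *interim* utility covers it, and otherwise receives and pays nothing. This auction is B-IC and B-IR.

**Theorem 4.1.** *For every sufficiently large integer $G$ there is an XOR combinatorial auction with independent bounded regular values, $m\le2^{O(G^2)}$ items, and $B\le2^{2^{O(G)}}$ bids, in which:*

1. *the expected efficient welfare is $G^2\pm O(G)$;*
2. *VCG with up-front entry fees earns $(1-O(G^{-1/2}))G^2$;*
3. *every IC and IR auction earns at most $17G$.*

*With Theorem 3.1, the worst-case ratio $\mathsf{OPT}/R$ over instances with at most $B$ bids is therefore $\Theta(\log\log B)$.*

*Proof sketch.* Markets are arranged in a tree of depth $G$. Which bids can win at a node depends on the outcomes at its ancestors. A bidder who does not know those outcomes faces a lottery whose value is concentrated, so a fee extracts it. Once an ancestor is served well, its outcome lies in a small set determined by the other bids. A dominant-strategy auction must remain truthful for a bidder who knows this set. It can thus profit substantially from only one node on each root-to-leaf path. The full proof is in App. B. $\square$

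**Example 4.2.** Take a large integer $H$, $N=H^2$ outcomes, and $n=\lceil H\ln N\rceil$ bidders. Each bidder has one bid per outcome, with $\Pr[v_e\ge z]=1/z$ on $[1,H]$. Accepted bids must concern the same outcome. Selling access to a uniformly random outcome earns $\Omega(n\log H)$, whereas deterministic IC and IR auctions earn at most $3n$ (App. B). So Theorem 3.1 fails for deterministic auctions and for distributions over them.

## 5 Conclusions and Future Research

We showed that, with independent values and arbitrary downward-closed constraints, dominant strategies cost a factor $\Theta(\log\log B)$ of revenue in the worst case. Variants of VCG achieve this factor.

Several questions remain. Our boosts come from an optimal transport problem over all feasible allocations, and we do not know whether they can be computed or learned efficiently. The worst-case gap as a function of the number of items alone is open, as is the gap when a bidder's values are correlated. Finally, mixing our auction with VCG gives efficiency with probability at least $1-\varepsilon$ and an $\Omega(\varepsilon/\log\log B)$ fraction of $\mathsf{OPT}$. A better tradeoff may be possible.

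## A Background and Omitted Proofs From Sections 2 and 3

Besides standard facts about entropy, we use three published results.

- **Disjoint occurrence** (van den Berg and Kesten 1985; Arratia, Garibaldi, and Hales 2018). For independent real random variables and an increasing event $\mathcal E$, the probability that two disjoint sets of coordinates each certify $\mathcal E$ is at most $\Pr[\mathcal E]^2$.
- **Marton's coupling** (Marton 1996; Samson 2000). If $P$ is a product law and $Q$ is any law, there is a coupling of $\boldsymbol u\sim Q$ and $\tilde{\boldsymbol u}\sim P$ with $\mathbb E\sum_e\Pr[\tilde u_e\ne u_e\mid\boldsymbol u]^2\le2\,\mathrm{KL}(Q\|P)$.
- **Kantorovich duality** (Villani 2009, Theorem 5.10). For a bounded random profile $\boldsymbol u$ and a law $\nu$ on $\Gamma$, there are a cost $c$, finite exactly on the support of $\nu$, and a coupling of $\boldsymbol u$ with $S\sim\nu$ under which $S$ attains $w_c(\boldsymbol u)$ almost surely.

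A *half-line* is a set $[\theta,\infty)$ or $(\theta,\infty)$ with $\theta\ge0$. We also allow the empty set, which contributes zero to every expression below. Write $\boldsymbol b\preceq\boldsymbol u$ if the two profiles can be coupled so that $\boldsymbol b\le\boldsymbol u$. Since $\Pr[u_e^\lambda>z]=1-\exp(-\lambda\Pr[v_e^\circ>z])$, we have $\boldsymbol u^1\preceq\boldsymbol v^\circ$. For integer $K$, $\boldsymbol u^K$ is the coordinatewise maximum of $K$ independent copies of $\boldsymbol u^1$, so $\mathbb E\,w(\boldsymbol u^K)\le K\,\mathbb E\,w(\boldsymbol v^\circ)$.

*Proof of Lemma 2.1.* (1) VCG with reserve $z$ on every bid, with ties broken toward selling, earns at least $z$ whenever $\max_ev_e\ge z$. This is the first claim. Taking $z=\tau$ gives $\sum_e\Pr[v_e>\tau]\le-\ln(1-\frac1{2\ell})\le1/\ell$. With reserves $z_e>\tau$, bid $e$ is sold whenever $v_e\ge z_e$ and no other value exceeds $\tau$. Hence $\sum_eh_e\le2R$.

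(2) Ignore each bid $e$ independently with probability $\Pr[v_e>\tau]$, that is, enter it as zero and never award it. This preserves IC and IR. With probability at least $1/2$ no value exceeds $\tau$, and conditioned on this the entered profile has the law of $\boldsymbol v^\circ$.

(3) Let $w_z$ be the maximum welfare net of a reserve $z$ on every bid, attained by $S_z$. Then $w_z-w_{2z}\le z|S_z|$, whose expectation on $\boldsymbol v^\circ$ is at most $2R$ by (2). Sum over $z=\tau2^{-j}$ for $j=1,\dots,2\ell$. Since $w_\tau(\boldsymbol v^\circ)=0$ and $w\le w_z+Bz$, we get $\mathbb E\,w(\boldsymbol v^\circ)\le4\ell R+R$. $\square$

The next lemma is a form of the bound of Cai, Devanur, and Weinberg (2016).

**Lemma A.1.** *Let $(\boldsymbol x,p)$ be an IC and IR rule for one bidder with independent values. Let $F_e$ be disjoint events, with $F_e$ preserved when $v_e$ is raised. Suppose that $\eta_e\ge0$ and $\psi_e\ge0$ satisfy*
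$$(\inf I)\Pr[v_e\in I]\le\eta_e+\mathbb E\big[\psi_e(v_e)\mathbf 1[v_e\in I]\big]$$
*for every half-line $I$. Then*
$$\mathbb E\,p\le\sum_e\Big(\eta_e+\mathbb E\big[x_e\,(\psi_e(v_e)\mathbf 1_{F_e}+v_e\mathbf 1_{F_e^c})\big]\Big).$$

*Proof.* Extend the rule to all nonnegative types by letting them choose from the closure of the menu or opt out. The utility $U$ is convex and nonnegative with subgradient $\boldsymbol x$. So $\tilde x_e=x_e\mathbf 1_{F_e}$ is nondecreasing in $v_e$, and $U(\boldsymbol v)\ge\int_0^{v_e}\tilde x_e(z,\boldsymbol v_{-e})\,dz$. This integral vanishes outside $F_e$, so $U$ is at least the sum of these integrals. Therefore
$$p\le\sum_ev_ex_e\mathbf 1_{F_e^c}+\sum_e\Big(v_e\tilde x_e-\int_0^{v_e}\tilde x_e\,dz\Big).$$
For fixed $\boldsymbol v_{-e}$, write $\tilde x_e=\int_0^1\mathbf 1_{I_a}\,da$ with half-lines $I_a$. The last bracket equals $\int_0^1(\inf I_a)\mathbf 1[v_e\in I_a]\,da$. Take expectations. $\square$

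### Sampled competitors

**Lemma A.2.** *Let $T$ attain $w_c(\boldsymbol v^\circ)$. For $e\in T$, let $\theta_e=v_e^\circ-\big(w_c(\boldsymbol v^\circ)-w_c(0,\boldsymbol v^\circ_{-e})\big)$. Then $\mathbb E\sum_{e\in T}\theta_e\le18R$.*

*Proof.* Fix $i$ and $\boldsymbol v^\circ_{-i}$. Let $T_i=T\cap E_i$ and $\Theta=\sum_{e\in T_i}\theta_e$, and note that $0\le\theta_e\le v_e^\circ$. Let $U_i(X)$ be bidder $i$'s utility when her values outside $X$ are zeroed. For $X\subseteq T_i$ and $e\in T_i$,
$$U_i(X)\ge v^\circ(X)-p_i,\qquad U_i(E_i\setminus e)=U_i-v_e^\circ+\theta_e\ge\theta_e-p_i.$$
If some $\theta_e\ge\Theta/3$, take the sets $\{e\}$ and $E_i\setminus e$. Otherwise split $T_i$ into two sets, each with total $\theta$ at least $\Theta/3$. Since $U_i$ is monotone, in both cases two disjoint sets each certify $U_i\ge\Theta/3-p_i$.

Let $\rho=\sup_tt\Pr[U_i\ge t]$. Disjoint occurrence gives $\Pr[\Theta/3-p_i\ge t]\le\min\{1,\rho^2/t^2\}$, so $\mathbb E\,\Theta\le3\,\mathbb E\,p_i+6\rho$. An entry fee depending on $\boldsymbol v^\circ_{-i}$ collects $\rho$. Sum over $i$ and apply Lemma 2.1(2) to the auctions with and without fees. $\square$

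*Proof of Lemma 3.2.* Let $\Phi(\lambda,s)=\mathbb E\,w_c(s\boldsymbol u^\lambda)$ and $g(\lambda)=\Phi(\lambda,1/\lambda)$. The function $g$ is locally Lipschitz. Fix $\lambda$ and write $\boldsymbol u=\boldsymbol u^\lambda$. Choose, as a function of $\boldsymbol u$, a set $S$ attaining $w_{\lambda c}(\boldsymbol u)=\lambda w_c(\boldsymbol u/\lambda)$. Let $d_e$ be the drop in $w_{\lambda c}$ when the top copy of $e$ is deleted, or zero if there is none.

For Poisson $N$ we have $\frac d{d\lambda}\mathbb E\,f(N)=\lambda^{-1}\mathbb E[N(f(N)-f(N-1))]$. So $\partial_\lambda\Phi$ is continuous, and at $s=1/\lambda$ it is at least $\lambda^{-2}\,\mathbb E\sum_{e\in S}d_e$. The left derivative of $\Phi$ in $s$ is at most $\mathbb E\,u(S)$. Hence, almost everywhere,
$$-g'(\lambda)\le\lambda^{-2}\,\mathbb E\sum_{e\in S}(u_e-d_e).\tag{1}$$

Now simulate the market. If $e$ has $N_e\ge1$ copies, let the real bid $v_e^\circ$ play a uniformly random one, and let $f_e$ be the maximum of the others (zero if there are none). If $N_e=0$, bar the real bid and put $f_e=0$. Define
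$$c'(T)=\min_{S'\in\Gamma,\ S'\supseteq T}\big(\lambda c(S')-f(S'\setminus T)\big),$$
with $c'(T)=\infty$ if $T$ contains a barred bid. This cost is independent of $\boldsymbol v^\circ$, and $w_{c'}(\boldsymbol v^\circ)=w_{\lambda c}(\boldsymbol u)$. It is attained by the set $T$ of bids in $S$ whose top copy is real. For these bids, $\theta_e=u_e-d_e$.

Represent the copies of $e$ as a rate-$\lambda$ Poisson process of quantiles in $[0,1]$, with smaller quantiles ranking higher. The top two copies of all bids determine $S$ and every $u_e-d_e$. Given them, $\mathbb E\,N_e\le2+\lambda$. By Jensen's inequality, an existing top copy is real with conditional probability at least $1/(\lambda+2)$. Lemma A.2 and (1) now give $-g'(\lambda)\le18R(\lambda+2)/\lambda^2$. Integrating proves the first claim.

For the second claim take $c=0$, $\lambda=8/\ell$, and $\lambda'=1$. Multiply by $\lambda$ and use $\mathbb E\,w(\boldsymbol u^1)\le W$. $\square$

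### Priced lotteries

*Proof of Lemma 3.3.* Condition on $u_e$ and $e\in J$, and write $y=y_e(u_e)$. We may assume $y\ge4^{-\ell}$. Let $P$ be the law of $\boldsymbol u_{-e}$, and let $Q$ be its law given $e\in S$. Then $\mathrm{KL}(Q\|P)\le\ln(1/y)\le2\ell$.

Expand this divergence by the chain rule in a fixed order. Because $P$ is a product, conditioning on fewer earlier coordinates can only decrease each term. So the marginals on $J'=J\setminus e$ satisfy $\mathbb E_{J'}\mathrm{KL}(Q_{J'}\|P_{J'})\le2\delta\ell$. Since $x_e^J/y=dQ_{J'}/dP_{J'}$, the quantity $\mathbb E(1-x_e^J/y)_+$ is the expected total variation distance between these marginals. By Pinsker's inequality it is at most $\sqrt{\delta\ell}$. $\square$

*Proof of Lemma 3.5.* **Near-feasibility.** Apply Lemma 3.3 with $\boldsymbol u=\boldsymbol u^K$ and $\delta=1/K$. Each $y_e$ is nondecreasing, because $S$ is a maximizer.

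Let $\Omega_e$ be the event that $e\in J$ and $e$ has at least one copy. On this event, the quantile $q$ of the top copy has sub-probability density $\exp(-Kq)\le1$. We can therefore couple a real value $v_e^\circ$ to it, independently across bids, so that their quantiles agree on $\Omega_e$. Then $\Pr[\Omega_e\mid v_e^\circ=z]$ is nondecreasing in $z$, and so is
$$\bar x_e(z)=y_e(z)\Pr[\Omega_e\mid v_e^\circ=z].$$
The quantity to be bounded equals $V=\sum_e\mathbb E\big[v_e^\circ\,\mathbf 1[v_e^\circ\in A_e]\,\bar x_e(v_e^\circ)\big]$.

Let $\boldsymbol\xi=\mathbb E[\boldsymbol x^J\mid\boldsymbol v^\circ]\in\Delta$. Since $\bar x_e(v_e^\circ)=\mathbb E[\mathbf 1_{\Omega_e}y_e(u_e)\mid\boldsymbol v^\circ]$, Jensen's inequality and Lemma 3.3 give
$$\mathbb E\sum_ev_e^\circ(\bar x_e-\xi_e)_+\le\mathbb E\sum_e\mathbf 1_{\Omega_e}u_e\big(y_e(u_e)-x_e^J\big)_+\le\sqrt{\ell/K}\,W+R\le6R.\tag{2}$$

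**Prices.** Fix $e$ and a half-line $I$. Let $s$ maximize $a_s\Pr[v_e^\circ\in I\cap\text{level }s]$, and call the maximum $\rho$. At most one level lies partly in $I$. The levels of $A_e$ that lie wholly in $I$ each have weight at most $\rho$, so by sparsity their weights total at most $4k\rho$. Hence $\mathbb E[v_e^\circ\mathbf 1[v_e^\circ\in A_e\cap I]]\le5k\rho$. On the other hand, the half-line $I'=I\cap(a_s/2,\infty)$ has $(\inf I')\Pr[v_e^\circ\in I']\ge\rho/2$. If $\rho=0$, take $I'=(2\tau,\infty)$ instead.

Write $\bar x_e=\int_0^1\mathbf 1_{I_a}\,da$, and offer the slice $da$ of winning probability at unit price $\inf I_a'$. Let $c_e(x)$ be the cost of the cheapest slices of total measure $x$. For $z\le\tau$, the quantity $\hat x_e(z)=\int_0^1\mathbf 1[z\in I_a']\,da$ maximizes $zx-c_e(x)$ and is at most $\bar x_e(z)$. Moreover, $\mathbb E\sum_ec_e(\hat x_e)\ge V/(10k)$.

**The auction.** Choose $\boldsymbol x^*\in\Delta$ to maximize $\sum_e(v_ex_e-c_e(x_e)/2)$. Charge each bidder her own terms $c_e(x_e^*)/2$, plus her VCG externality on the other bidders' terms. This auction is universal.

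Run it on $\boldsymbol v^\circ$, and let $U=\sum_e(v_e^\circ\hat x_e-c_e(\hat x_e))$. The objective at $\boldsymbol x^*$ is at most $U+\frac12\sum_ec_e(x_e^*)$. At the feasible point $\min\{\hat{\boldsymbol x},\boldsymbol\xi\}$ it is at least
$$U+\tfrac12\sum_ec_e(\hat x_e)-\sum_ev_e^\circ(\bar x_e-\xi_e)_+.$$
By (2), the revenue is at least $V/(20k)-6R$. It is at most $2R$, so $V\le160kR$. $\square$

### Cancelling the value outside $A$

*Proof of Proposition 3.6.* Set $\Lambda=\ell^5$, $K=\Lambda^3$, and $t_j=\tau\Lambda^{-j}$. *Layer $j$* is $(t_{j+1},t_j]$, for $0\le j<\ell$. Values below the last layer total at most $R$.

**Step 1: the target.** Each bid has exactly one copy in $\boldsymbol u^1$ with probability greater than $1/3$, so $\mathbb E\,w(\boldsymbol u^1|_A)\ge\frac13\mathbb E\,w(\boldsymbol v^\circ|_A)$. Take an optimal set for $\boldsymbol u^1|_A$. Keep only the bids whose values lie in $A_e$ and in layers of one fixed parity, choosing the parity with the larger expected value. Call the result $S$, and let $S_j$ be its part in layer $j$. With $T=\mathbb E\,u^1(S)$,
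$$\mathbb E\,w(\boldsymbol v^\circ|_A)\le6T+3R.$$

**Step 2: an upper bound on every coupling.** Let $\nu$ be the law of $S$. Kantorovich duality gives a cost $c$ and a coupling of $S$ with $\boldsymbol u^K$ under which $S$ attains $w_c(\boldsymbol u^K/K)$. Take $\boldsymbol u^1$ and $\boldsymbol u^K$ to be conditionally independent given $S$.

Write $\mathbb E\,u^K(S)/K=V_{\rm in}+V_{\rm out}$, according to whether $u_e^K\in A_e$. Lemma 3.5 gives $V_{\rm in}\lesssim kR$. Any jointly distributed $\boldsymbol b\preceq\boldsymbol u^1$ and $S'\sim\nu$ satisfy $\mathbb E\,b(S')-\mathbb E_\nu c\le\mathbb E\,w_c(\boldsymbol u^1)$. So Lemma 3.2 gives
$$\mathbb E\,b(S')\le V_{\rm out}+O(k+\log\ell)R.\tag{3}$$
It remains to construct such a pair with $\mathbb E\,b(S')\ge V_{\rm out}+T/2-O(R)$.

**Step 3: a sequence of sets.** Write $\boldsymbol u^K$ as the maximum of $K$ independent profiles $\boldsymbol u^{(1)},\dots,\boldsymbol u^{(K)}$, each with the law of $\boldsymbol u^1$. Let $o_e$ be an index attaining the maximum at $e$. Draw independent uniform indices $k_j\in[K]$, and set
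$$H_j=\{e\in S:\ u_e^K\in\text{layer }j\setminus A_e,\ o_e=k_j\}.$$
These sets are disjoint, and $\mathbb E\sum_ju^K(H_j)\ge V_{\rm out}-R$. List the sets in the order
$$S_0,\ S_1,\ H_0,\ S_2,\ H_1,\ S_3,\ H_2,\ \dots$$
There are $2\ell$ sets in all. Each set $Z$ has a *source* profile $\boldsymbol u^Z$ and a *window* at each bid:

- for $S_j$, the source is $\boldsymbol u^1$ and the window is layer $j\cap A_e$;
- for $H_j$, the source is $\boldsymbol u^{(k_j)}$ and the window is layer $j\setminus A_e$.

Every source has the law of $\boldsymbol u^1$. The windows at each bid are disjoint, and $e\in Z$ implies that $u_e^Z$ lies in the window of $Z$. Also $\mathbb E\,u^Z(Z)\le W$.

**Step 4: earlier sets reveal little.** Let $\kappa_Z$ be the mutual information between $\boldsymbol u^Z$ and the sets preceding $Z$. We claim that for every $Z$ of layer $j$ that is not identically empty,
$$\kappa_Z\le\frac{8\ell W}{\Lambda t_j}.\tag{4}$$

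A random subset of $E$ with mean size $\mu$ has entropy at most $\mu\ln(B/\mu)+\mu\le\mu\ln B+1$. A set of layer $j$ has mean size at most $W/t_{j+1}$, a bound that is at least $1$. So its entropy is at most $2\ell W/t_{j+1}$. All sets of layers up to $j$ together have entropy at most $8\ell W/t_{j+1}$.

If $S_j$ has the chosen parity, then $S_{j-1}$ is empty. Its other predecessors have layers at most $j-2$, which gives (4).

The predecessors of $H_j$ have layers at most $j+1$, so their entropy is at most $8\ell W\Lambda^2/t_j$. The profiles $\boldsymbol u^{(1)},\dots,\boldsymbol u^{(K)}$ are independent, so their mutual informations with the predecessors sum to at most this entropy. The index $k_j$ is uniform and independent of these profiles and the predecessors. Thus $\kappa_{H_j}$ is at most the entropy divided by $K$, which again gives (4).

**Step 5: making the sources independent.** Generate the list afresh, in order. Given the earlier sets, draw $(\boldsymbol u^Z,\tilde{\boldsymbol u}^Z)$ from Marton's coupling of the conditional law of the source with its unconditional product law. Then draw $Z$ from its original conditional law given $\boldsymbol u^Z$ and the earlier sets.

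The sets retain their joint law, so $S'=\bigcup_jS_j$ has law $\nu$. Each pair $(\boldsymbol u^Z,Z)$ also retains its law. Each $\tilde{\boldsymbol u}^Z$ has the law of $\boldsymbol u^1$ given the entire past, so these profiles are mutually independent. By Cauchy-Schwarz and (4),
$$\mathbb E\sum_{e\in Z}u_e^Z\mathbf 1[\tilde u_e^Z\ne u_e^Z]\le\Big(2\kappa_Z\,\mathbb E\sum_{e\in Z}(u_e^Z)^2\Big)^{1/2}\le\sqrt{2\kappa_Zt_jW}\le\frac{4W}{\ell^2}.$$
These losses total at most $40R$.

Let $b_e$ be the largest $\tilde u_e^Z$ that lies in the window of its own set $Z$, or zero if there is none. The coordinates of $\boldsymbol b$ are independent. Since the windows are disjoint, a union bound gives $\Pr[b_e>z]\le\Pr[u_e^1>z]$. Hence $\boldsymbol b\preceq\boldsymbol u^1$.

If $e\in Z$ and $\tilde u_e^Z=u_e^Z$, then $b_e\ge u_e^Z$. A bid of $S'$ lies in exactly one $S_j$ and in at most one $H_{j'}$. When it lies in both, we discard its contribution to $S_j$. Under the original law, the independent indices put each bid of $S$ in $\bigcup_{j'}H_{j'}$ with conditional probability at most $1/K$. So the discarded value is at most $\sum_jt_j\mathbb E|S_j|/K\le\Lambda T/K\le T/2$. Therefore
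$$\mathbb E\,b(S')\ge V_{\rm out}+T/2-41R.$$
Together with (3), this gives $T\lesssim(k+\log\ell)R$. $\square$

### Logarithmic VCG

*Proof of Lemma 3.7.* Exclude bidders with $\beta_i=0$. Whatever she reports, bidder $i$ has utility $\exp(-\pi_i)(\beta_i+\boldsymbol v_i\cdot\boldsymbol x_i)-\beta_i$. For fixed $\boldsymbol v_{-i}$, this is an increasing function of the objective evaluated at her true type, so the auction is IC. Reporting zero gives $\pi_i=0$, so it is IR.

Let $r_i=\boldsymbol v_i\cdot\boldsymbol x_i$ at the maximizer, and let $r_i'$ be the corresponding values at any other point of $\Delta$. First-order optimality gives
$$\sum_i\frac{\beta_ir_i'}{\beta_i+r_i}\le\sum_i\frac{\beta_ir_i}{\beta_i+r_i}\le\sum_i\min\{\beta_i,r_i\}.$$
Treating $r_i\le\beta_i$ and $r_i>\beta_i$ separately, we get $\sum_i\min\{\beta_i,r_i'\}\le3\sum_i\min\{\beta_i,r_i\}$.

The payment $p_i$ and utility $U_i$ satisfy $p_i+U_i=\exp(-\pi_i)r_i$. Either $p_i\ge\beta_i/2$ or $\exp(-\pi_i)\ge1/2$. In both cases, $\min\{\beta_i,r_i\}\le2p_i+2\min\{\beta_i,U_i\}$.

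Let $L=\lceil3\log_2\ell\rceil$. An entry fee $\beta_i2^{-j}$, with $j$ uniform in $\{0,\dots,L\}$, collects in expectation at least
$$\frac{\min\{\beta_i,U_i\}-\beta_i\ell^{-3}}{2(L+1)}.$$
Apply Lemma 2.1(2) to the auctions with and without the fee, and use $\sum_i\beta_i\ell^{-3}\le5R$. $\square$

### The main theorem

*Proof of Theorem 3.1.* Fix a B-IC and B-IR auction, with interim rules extended as in Lemma A.1. Let $y_e(z)$ be the probability that $e$ wins given $v_e=z$. This is nondecreasing. Put
$$Y_i=\sum_{e\in E_i}\mathbb E[v_e^\circ y_e(v_e)],\qquad\text{so that}\quad\sum_iY_i\le W.$$
Call a value $z$ of $e\in E_i$ *heavy* if $z>\tau$ or $zy_e(z)>\ell Y_i$, and *light* otherwise. The heavy values form a half-line. By Markov's inequality and Lemma 2.1, each bidder has at most $2/\ell$ heavy bids in expectation. Her *favorite* is her highest heavy bid, if any, with ties broken in a fixed order. Apply Lemma A.1 with $F_e$ the event that $e$ is the favorite. We bound the resulting terms.

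**Favorites.** Let $A_e^1$ consist of the highest level of each class. Fix a half-line $I$ with $\theta=\inf I>0$, and let $\sigma=\mathbb E[v_e^\circ\mathbf 1[v_e^\circ\in A_e^1\cap I]]$.

Every level $s$ meeting $I$ has $a_s\Pr[v_e\in I\cap\text{level }s]\le4\sigma$. Indeed, either it belongs to $A_e^1$, or the highest level of its class lies wholly in $I$ and has at least half its weight. These levels have $a_s\ge\theta$, so a geometric sum gives $\theta\Pr[v_e\in I,\ v_e\le\tau]\le8\sigma$. Also $\theta\Pr[v_e\in I,\ v_e>\tau]\le h_e$.

We may thus take $\eta_e=h_e$ and $\psi_e(z)=8z\mathbf 1[z\in A_e^1]$. By Proposition 3.6, the favorites contribute at most $2R+8\,\mathbb E\,w(\boldsymbol v^\circ|_{A^1})\lesssim R\log\ell$.

**Heavy non-favorites.** If such a bid has value $z>\tau$, some other bid has value at least $z$, an event of probability at most $R/z$. These bids contribute at most $R\sum_e\Pr[v_e>\tau]\le R$.

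For the rest, whenever a bidder has $r\ge2$ heavy bids, divide them by a fixed rule into three groups of size at most $r/2$. Fix one of the three groups. It can equal a nonempty set $X$ only if there are at least $|X|$ heavy bids outside $X$. So for every event $\mathcal E$ determined by $\boldsymbol v_X$,
$$\Pr[\text{group}=X,\ \mathcal E]\le(2/\ell)^{|X|}\Pr[\text{all of }X\text{ heavy},\ \mathcal E].$$
If we instead retain each heavy bid independently with probability $4/\ell$, the corresponding probability for the retained set is at least $\frac12(4/\ell)^{|X|}\Pr[\text{all of }X\text{ heavy},\ \mathcal E]$. We can therefore couple the two, independently across bidders, so that the group is either empty or equal to the retained set, with the same values.

After zeroing values above $\tau$, the retained profile is $\preceq\boldsymbol u^{8/\ell}$, since $x\le1-\exp(-2x)$ for $0\le x\le1/2$. By Lemma 3.2, each of the three groups contributes $O(R)$.

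**Light bids.** Let $k=\lceil\log_2\ell\rceil+1$. In each class, list the wholly light levels from highest to lowest. Let $A_e^2$ contain the first $k$ levels of each list, and the partly light level if there is one. This family is $(k+1)$-sparse, so by Proposition 3.6 its values contribute $O(R\log\ell)$.

Call the remaining light levels *flat*. It remains to bound
$$V=\sum_e\mathbb E\big[v_ey_e(v_e)\mathbf 1[v_e\text{ flat}]\big].$$
Map each flat level $s$ to the level $s'$ that is $k$ places earlier in its list. This map is injective, $s'\le s-k$, and
$$\Pr[v_e\in\text{level }s']\ge2^{s'-s-1}\Pr[v_e\in\text{level }s].\tag{5}$$

Apply Lemma 3.3 to $\boldsymbol v$ and the auction's outcome, with $\delta=2^{-k-1}\le1/(4\ell)$. If $e\in J$ and $v_e$ is in a flat level $s$, set $b_e=2^{s-s'-1}v_e$ with probability $2^{s'-s+k}$, using an independent coin. In all other cases set $b_e=0$.

A nonzero $b_e$ arising from level $s$ is below every value in level $s'$. By (5), it arises with probability at most that of level $s'$. Hence $\boldsymbol b\preceq\boldsymbol v^\circ$.

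Let $x_e=\min\{x_e^J,y_e(v_e)\}$, so that $\boldsymbol x\in\Delta$, and let $r_i=\boldsymbol b_i\cdot\boldsymbol x_i$. For a flat value with $e\in J$, the mean of $b_e$ over the coin is $v_e/(4\delta)$. Lemma 3.3 gives
$$\mathbb E\sum_ir_i\ge\tfrac14\big(V/2-R\big).$$

Since level $s'$ is light and $y_e$ is nondecreasing, $b_ey_e(v_e)\le\ell Y_i$ for $e\in E_i$. These variables are independent, their means sum to at most $Y_i$, and their sum bounds $r_i$. Thus $\mathbb E\,r_i^2\le(\ell+1)Y_i^2$.

Take $\beta_i=\ell^2Y_i$. Bidders with $Y_i=0$ have $r_i=0$. For the others, $\mathbb E(r_i-\beta_i)_+\le\mathbb E\,r_i^2/(4\beta_i)\le Y_i/\ell$. Lemma 3.7 and $\boldsymbol b\preceq\boldsymbol v^\circ$ now give
$$\mathbb E\sum_ir_i\le\frac W\ell+\mathbb E\max_{\boldsymbol x'\in\Delta}\sum_i\min\{\beta_i,\boldsymbol v_i^\circ\cdot\boldsymbol x'_i\}\lesssim R\log\ell.$$
So $V\lesssim R\log\ell$. Since $\log\ell=O(\log\log B)$, the theorem follows. $\square$

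## B Omitted Proofs From Section 4

If $X$ is a sum of independent $[0,t]$-valued variables, then $\mathbb E\exp(X/t)\le\exp(2\,\mathbb EX/t)$. For any finite family of random variables, Jensen's inequality gives
$$\mathbb E\max_hX_h\le t\ln\sum_h\mathbb E\exp(X_h/t).\tag{6}$$

*Proof of Theorem 4.1.* **The instance.** Let $d=4^G$, and take a complete $d$-ary tree with depths $0,\dots,G$. Each node has $d$ *slots*. A *labeling* $h$ gives every slot a label in $[G]$. The *context* of a slot is the restriction of $h$ to the slots of its node's strict ancestors. For $k\ge1$ set
$$N_k=G^{dk},\quad n_k=N_kG^{-G},\quad\theta_k=d^{-k-1},\quad c_k=\frac{\theta_k}{Gn_k},\quad t_k=\theta_k\exp(G).$$
There are $1/\theta_k$ slots at depth $k$, and each has $N_k$ possible contexts. The root has no bidders. Each slot at depth $k\ge1$ has $n_k$ bidders, and each of them has one bid for every pair of a context and a label of her slot.

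Values are independent, with $\Pr[v_e\ge z]=c_k/z$ on $[c_k,t_k]$ and an atom at $t_k$. This truncated equal-revenue distribution is regular. A set of bids is feasible if it has at most one bid per slot and all its bids agree with one labeling.

To realize this with items, order the slots. Create one item per slot, contained in all bids of that slot. For slots $j<j'$, a slot $s$, and labels $a\ne a'$, create another item. Put it in the bids of $j$ that prescribe $a$ for $s$, and in the bids of $j'$ that prescribe $a'$ for $s$. Bids of different slots then overlap exactly when they disagree. A bidder's bundles are distinct and have equal size, so free disposal does not constrain her values. The bounds on $m$ and $B$ follow by counting.

Let $Q_k$ be the number of labelings of the depths below $k$, that is, of depths $0,\dots,k-1$. Then $\ln Q_k\le2d^k\ln G$. For large $G$,
$$t_k\ln Q_k\le1/G,\qquad d\theta_k/t_k\ge(G+1)\ln G.\tag{7}$$
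For $r\le Gn_k$, the maximum of $r$ values at depth $k$ has mean at most $rc_k(1+\ln(t_k/(rc_k)))$.

**Dominant-strategy revenue.** For a node $\nu$ at depth $k$, let $X_\nu(h)$ be the sum, over its slots, of the highest bid agreeing with $h$. Then $\mathbb E\,X_\nu(h)\le2d\theta_k$. Call $\nu$ *lucky under $h$* if $X_\nu(h)>5d\theta_k$. By the exponential moment bound and (7), this has probability at most $G^{-G-1}$.

Call a bid *flagged* if some strict ancestor is lucky under its context. This depends only on values at smaller depths. The number $a_j$ of flagged bids of each bidder in a depth-$k$ slot $j$ satisfies $\mathbb E\,a_j\le GN_k\cdot G\cdot G^{-G-1}=Gn_k$.

Fix an IC and IR auction. Apply Lemma A.1 for each $i$ and $\boldsymbol v_{-i}$, taking the highest flagged bid as the favorite, with $\eta_e=0$ and $\psi_e(z)=z\mathbf 1[z=t_k]$. The revenue is at most the expected total value of unflagged winners, plus the expected total over winners of
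$$\hat v_e=v_e\mathbf 1[v_e=t_k\text{, or another flagged bid of the same bidder is at least }v_e].$$

To bound the latter, condition on the values at depths less than $k$. For $z\in[\theta_k,t_k]$, we have $\Pr[\hat v_e\ge z]\le c_k/t_k+a_jc_k^2/z^2$. So in a fixed context, the largest $\hat v_e$ among the $Gn_k$ bids of slot $j$ has mean at most $\theta_k(2+a_j/(Gn_k))$. These maxima are independent across slots. Apply (6) over the $Q_k$ labelings, and then average over the $a_j$. Depth $k$ contributes at most $2\cdot3+1=7$, for a total of $7G$.

For the unflagged winners, define $\bar X_\nu(h)$ like $X_\nu(h)$, but maximize also over each slot's own label. It depends on $h$ only through depths less than $k$, and its mean is at most $2Gd\theta_k$. Hence $\Xi_\nu(h)=(\bar X_\nu(h)-4Gd\theta_k)_+$ satisfies $\mathbb E\exp(\Xi_\nu(h)/t_k)\le2$. By independence across the $d^k$ nodes of depth $k$, (6), and (7),
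$$\mathbb E\max_h\sum_{\nu\text{ at depth }k}\Xi_\nu(h)\le t_k(d^k\ln2+\ln Q_k)\le1.$$

Under any labeling, the nodes that are not lucky contribute at most $5$ per depth. The lucky nodes with no lucky strict ancestor form an antichain, so their weights $d\theta_k=d^{-k}$ sum to at most $1$. They contribute at most $4G+\sum_\nu\Xi_\nu(h)$. All other winners are flagged. The unflagged total is therefore at most $10G$ in expectation, which proves part 3.

**Efficient welfare.** Label the tree from the root down, accepting in each slot the highest bid in the current context. Each slot at depth $k$ yields in expectation at least
$$\int_{\theta_k}^{t_k}\Big(\frac{\theta_k}z-\frac{\theta_k^2}{2z^2}\Big)dz\ge\theta_k(G-1).$$
So $\mathbb E\,w(\boldsymbol v)\ge G^2-G$.

**Up-front fees.** Run VCG, choosing uniformly among the optimal pairs of a labeling and a winning set. By symmetry, the labeling is uniformly distributed. For a bidder $i$ at depth $k$, let $\chi_i$ be her realized context, $V_i(\boldsymbol v_i)$ her interim value, and $U_i(\boldsymbol v_i)$ her interim utility. Put $\mu_i=G\theta_k/n_k$. These numbers sum to $G$ at each depth.

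Let $\gamma_i(\chi)$ be the largest $(v_e-\theta_k)_+$ among her bids with context $\chi$, and let $\bar\gamma_i$ be its average over all contexts. Then $\mathbb E\,\bar\gamma_i\le\mu_i$ and $\operatorname{Var}\bar\gamma_i\le t_k\mu_i/N_k\le\mu_i^2/G^2$.

Let $D_i$ be the KL divergence of the law of $\chi_i$ given $\boldsymbol v_i$ from the uniform law. Apply the variational formula for KL divergence to $\gamma_i/(Gt_k)\le1/G$. This gives
$$V_i\le\theta_k\Pr[i\text{ wins}\mid\boldsymbol v_i]+Gt_kD_i+(1+1/G)\bar\gamma_i.$$
Bidders are independent, so at depth $k$ we have $\sum_i\mathbb E\,D_i=\sum_iI(\boldsymbol v_i;\chi_i)\le\ln Q_k$. Each of the four quantities
$$\theta_k\Pr[i\text{ wins}\mid\boldsymbol v_i],\qquad Gt_kD_i,\qquad\bar\gamma_i/G,\qquad(\bar\gamma_i-\mu_i)_+$$
thus has expected sum at most $1$ over depth $k$. Summing over depths gives $\sum_i\mathbb E(V_i-\mu_i)_+\le4G$. In particular $\mathbb E\,w(\boldsymbol v)\le G^2+4G$, which proves part 1.

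By part 3, VCG earns at most $17G$, so $\sum_i\mathbb E\,U_i\ge G^2-18G$. Since $U_i\le V_i$, we get $\sum_i\mathbb E(\mu_i-U_i)_+\le22G$. Charge bidder $i$ the fee $(1-G^{-1/2})\mu_i$. By Markov's inequality, $\sum_i\mu_i\Pr[i\text{ declines}]\le22G^{3/2}$. The fees therefore collect $(1-O(G^{-1/2}))G^2$, which proves part 2. $\square$

*Calculation for Example 4.2.* A bidder's average value over the outcomes has mean $1+\ln H$ and variance at most $2H/N\le1$. By Chebyshev's inequality, she accepts the price $\frac12\ln H$ with probability $1-o(1)$.

For a deterministic auction, apply Lemma A.1 for each $i$ and $\boldsymbol v_{-i}$. Let $F_e$ be the event that $e$ is accepted, and take $\eta_e=0$ and $\psi_e(z)=z\mathbf 1[z=H]$. The revenue is at most the expected maximum, over outcomes, of the sum of the $\psi_e$. By (6), this is at most $2n+H\ln N\le3n$. Finally, $\log B=\Theta(\log H)$. $\square$
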